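\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}
\usepackage[font=scriptsize, margin=1in]{caption}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\HH{\mathcal{H}}
\def\klin{\kappa_{\mathrm{lin}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Linear Classifiers Need Not Be the Most Explainable\\ Beyond Three Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A classifier has infinite pointwise coverage if every prediction is explained by arbitrarily large balls on which the label is constant. Mullins proved that, for euclidean balls, the only non-trivial such classifier is linear. We ask whether linear classifiers remain among the most explainable when the balls come from another norm on $\RR^n$. For up to three labels they do: a norm admits infinite coverage with three labels exactly when a linear classifier attains it, and exactly when the unit ball projects onto a hexagon or a parallelogram. Beyond three labels they can fail almost as badly as possible. We construct norms for which a piecewise linear classifier has infinite coverage with more than $2^{n-3}$ labels, while no linear classifier has it with four. No norm admits more than $2^n$ labels.
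\end{abstract}

\section{Introduction}

One way to explain a prediction is to exhibit a simple region, called an anchor, that contains the observation and on which the model's output does not change \cite{Ri18}. The larger the region, the more general the explanation. Large anchors can be expensive to find \cite{Ha24}, and in high dimensions accurate local explanations may have to be very small \cite{Bh24}. It is natural, then, to ask which models have the largest anchors. Mullins \cite{Mu19} answered this question for anchors that are euclidean balls: up to negligible sets, a non-constant classifier has arbitrarily large anchors at every point if and only if it is a binary linear classifier.

This theorem says that linear classifiers are optimal, and also that nothing else is. The second assertion plainly depends on the shape of the anchors, since cubes fit into many regions other than halfspaces. The first appears to be more robust. For every $\ell_p$ norm, including the two whose balls have corners, if any classifier with $k$ labels has arbitrarily large anchors everywhere, then so does a multiclass linear classifier with $k$ labels.

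We determine how far this optimality extends. It holds for every norm when $k \leq 3$, with no regularity assumed of the competing classifier. It fails for $k = 4$, already in $\RR^3$. In higher dimensions, linear classifiers can be confined to three labels while a non-linear classifier comes within a factor of eight of the largest number of labels possible for any norm. To our knowledge, infinite coverage has previously been studied only in the euclidean case.

Section \ref{s:classifiers} recalls the framework of \cite{Mu19}, and Section \ref{s:coverage} extends coverage to arbitrary norms and states the main theorem. Section \ref{s:cones} translates infinite coverage into a condition on cones and finds the norms for which Mullins's theorem holds unchanged. Section \ref{s:three} proves the optimality of linear classifiers for three labels, Section \ref{s:many} constructs the norms for which it fails, and Section \ref{s:conclusion} concludes.

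\section{Classifiers as Partitions} \label{s:classifiers}

Following \cite{Mu19}, a \emph{classifier} $P$ is a partition of $\RR^n$ into non-empty sets called \emph{labels} and a possibly empty \emph{refinement set}, which is meagre and Lebesgue null. The refinement set holds the edge cases, such as ties. The union of the labels is the \emph{feature space}, and it is dense in $\RR^n$. We write $P(x)$ for the label containing $x$, and we call $P$ \emph{non-trivial} if it has at least two labels.

Let $w_1, \ldots, w_k$ be linear functionals and $b_1, \ldots, b_k$ be real numbers such that the sets
\[
  D_i = \{ x \mid w_i(x) + b_i > w_j(x) + b_j \text{ for all } j \neq i \}
\]
are all non-empty. Then the $w_i$ are distinct, and the $D_i$ cover $\RR^n$ outside of finitely many hyperplanes. The classifier with labels $D_1, \ldots, D_k$ is a \emph{refined linear classifier}. This is the decision rule of multinomial logistic regression with the ties set aside. For $k = 2$, it is the refined linear classifier of \cite{Mu19}.

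\section{Pointwise Coverage for a Norm} \label{s:coverage}

Fix a norm $\Vert \cdot \Vert$ on $\RR^n$, and let $B(c,r)$ denote its open ball with center $c$ and radius $r$. An \emph{anchor} for a point $x$ of the feature space is a ball with $x \in B(c,r) \subset P(x)$. Its center may differ from $x$. The \emph{coverage} of $P$ at $x$ is the supremum of the radii of the anchors for $x$, or zero if there are none. The classifier has \emph{infinite pointwise coverage} if its coverage is infinite at every point of the feature space. In that case its labels are open, and merging labels preserves the property.

We attach two numbers to the norm. Let $\kappa$ be the greatest number of labels of a classifier with infinite pointwise coverage, and let $\klin$ be the greatest number of labels of a refined linear classifier with infinite pointwise coverage. By \cite{Mu19}, the euclidean norm has $\kappa = \klin = 2$. If $\klin < k \leq \kappa$, then no linear classifier is among the most explainable classifiers with $k$ labels. Our main result compares the two numbers.

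\begin{thm} \label{thm:main}
  \leavevmode
  \begin{enumerate}[(a)]
    \item Every norm on $\RR^n$ satisfies $2 \leq \klin \leq \kappa \leq 2^n$. If $\kappa \geq 3$, then $\klin \geq 3$.
    \item If $n \geq 3$ and $4 \leq k \leq \max \{ n+1, \, 2^{n-3}+1 \}$, then there is a norm on $\RR^n$ with $\kappa = k$ and $\klin = 3$.
  \end{enumerate}
\end{thm}

\section{Infinite Coverage and Cones} \label{s:cones}

The results of this section are elementary. They adapt the halfspace lemma of \cite{Mu19} by means of the familiar fact that growing balls fill out a tangent cone; see \cite{Ba03} for the theory of such unions in Banach spaces.

Let $S$ be the unit sphere, and write $\Vert f \Vert$ for the dual norm of a functional $f$. We say that $p \in S$ \emph{norms} $f$ if $f(p) = \Vert f \Vert$. For $p \in S$, define
\[
  K(p) = \bigcup_{r > 0} B(rp, r), \qquad F(p) = \{ f \mid f(p) = \Vert f \Vert = 1 \}.
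\]
The balls $B(rp,r)$ increase with $r$, so $K(p)$ is an open convex cone. The set $F(p)$ is a non-empty face of the dual unit ball. The infimum of $f$ on $B(rp,r)$ is $r(f(p) - \Vert f \Vert)$, so
\begin{equation} \label{e:dual}
  p \text{ norms } f \iff f \geq 0 \text{ on } K(p) \iff f \text{ is bounded below on } K(p).
\end{equation}
For $p, q \in S$, we also have
\begin{equation} \label{e:diff}
  K(p) - K(q) = \bigcup_{r > 0} B(r(p-q), 2r).
\end{equation}
Finally, $\Vert p - q \Vert = 2$ if and only if $F(p)$ meets $-F(q)$.

\begin{lem} \label{l:cone}
  Let $L$ be a label. If $x$ is a limit of points of $L$ with infinite coverage, then $x + K(p) \subset L$ for some $p \in S$. Conversely, if $L$ is open and $L + K(p) \subset L$ for some $p \in S$, then the coverage is infinite throughout $L$.
\end{lem}

\begin{proof}
  Choose $x_m \to x$ and anchors $x_m \in B(c_m, r_m) \subset L$ with $r_m \to \infty$. Write $c_m - x_m = t_m p_m$ with $p_m \in S$ and $0 \leq t_m < r_m$, and pass to a subsequence with $p_m \to p$. If $r \leq r_m/2$, then $|t_m - r| + r \leq r_m$, so $B(x_m + r p_m, r) \subset L$. For fixed $r$, each point of $B(x + rp, r)$ belongs to this ball when $m$ is large. Hence $x + K(p) \subset L$.

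  For the converse, let $x \in L$ and choose $\delta > 0$ with $x - \delta p \in L$. For every $r \geq \delta$, the ball $B(x - \delta p + rp, r)$ is an anchor for $x$.
\end{proof}

Call $p \in S$ a \emph{direction} of a label $L$ if $L$ contains a translate of $K(p)$. The next bound is the volume argument used for antipodal and equilateral sets in \cite{Da62, Pe71}.

\begin{lem} \label{l:distance}
  Directions of distinct labels are at distance $2$. Consequently, $\kappa \leq 2^n$.
\end{lem}

\begin{proof}
  If $\Vert p - q \Vert < 2$, then $K(p) - K(q) = \RR^n$ by \eqref{e:diff}, so every translate of $K(p)$ meets every translate of $K(q)$. This proves the first claim. Given a classifier with infinite pointwise coverage, choose a direction $p_i$ for each label. The balls $B(p_i, 1)$ are disjoint subsets of $B(0,2)$, so there are at most $2^n$ of them.
\end{proof}

\begin{lem} \label{l:linear}
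  For a label $D_i$ of a refined linear classifier, the following are equivalent: the coverage is infinite at some point of $D_i$; it is infinite at every point of $D_i$; some $p \in S$ norms $w_i - w_j$ for all $j \neq i$.
\end{lem}

\begin{proof}
  If $p$ is a direction of $D_i$, then each $w_i - w_j$ is bounded below on $K(p)$. If each $w_i - w_j$ is non-negative on $K(p)$, then $D_i + K(p) \subset D_i$. Now apply \eqref{e:dual} and Lemma \ref{l:cone}.
\end{proof}

Every functional is normed by some unit vector, so $\klin \geq 2$. For the $\ell_\infty$ norm, the weight vectors $\{ \pm 1 \}^n$ give $\kappa = \klin = 2^n$, and the labels are the orthants. For the $\ell_1$ norm, the weight vectors $\pm e_1, \ldots, \pm e_n$ give $\kappa = \klin = 2n$, since unit vectors at distance $2$ cannot have a non-zero coordinate of the same sign. The remaining $\ell_p$ norms are \emph{smooth}, meaning that every $F(p)$ is a single point.

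\begin{thm} \label{thm:smooth}
  The norm is smooth if and only if every non-trivial classifier with infinite pointwise coverage is a refined linear classifier with two labels.
\end{thm}

\begin{proof}
  Suppose $F(p) = \{ f_p \}$ for every $p \in S$. Then $K(p) = \{ f_p > 0 \}$ by \eqref{e:dual}. By Lemma \ref{l:distance}, directions $p, q$ of distinct labels satisfy $f_p = -f_q$. So there are exactly two labels $M, N$, and there is an $f$ with $f_p = f$ for all directions of $M$ and $f_q = -f$ for all directions of $N$. The open set $M$ contains $\{ f > f(x) \}$ for each $x \in M$, so $M = \{ f > \alpha \}$ for some $\alpha$. Likewise, $N = \{ f < \beta \}$. The labels are disjoint and their union is dense, so $\alpha = \beta$.

  Suppose instead that $F(p)$ contains distinct $f, g$, which are then linearly independent. Let $M = \{ \min(f,g) > 0 \}$ and $N = \{ \min(f,g) < 0 \}$. Since $M + K(p) \subset M$ and $N + K(-p) \subset N$, these are the labels of a non-linear classifier with infinite pointwise coverage.
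\end{proof}

\section{Three Labels} \label{s:three}

Figure \ref{g:hexagon} shows a linear classifier with three labels and infinite pointwise coverage for a hexagonal norm. We now show that three labels are possible only if the unit ball has a planar image of this kind, where the hexagon may degenerate to a parallelogram.

\begin{figure}[h]
  \centering
  \begin{tikzpicture}[scale=0.8]
    \foreach \ang in {30,150,270} { \draw[thick] (0,0) -- (\ang:2.8); }
    \foreach \ang/\lab in {90/1,210/2,330/3} {
      \foreach \rad in {0.55,1.1} {
        \draw[dashed, shift={(\ang:\rad)}] (30:\rad) -- (90:\rad) -- (150:\rad)
          -- (210:\rad) -- (270:\rad) -- (330:\rad) -- cycle;
      }
      \node at (\ang:2.7) {$D_{\lab}$};
    }
  \end{tikzpicture}
  \caption{Three Labels with Hexagonal Anchors}
  \label{g:hexagon}
\end{figure}

Let $L_1, L_2, L_3$ be the labels of a classifier with infinite pointwise coverage, so that $n \geq 2$, and let $T = \overline{L_1} \cap \overline{L_2} \cap \overline{L_3}$. Write $\HH^{n-2}$ for Hausdorff measure, which is counting measure when $n = 2$. We need three lemmas. The first shows that if $T$ is large, then its tangent spaces supply the kernel of the desired projection. The second shows that if $T$ is small, then the labels can be regrouped so that one separates the other two. The third obtains a parallelogram from such a separation. We use Lipschitz extension, Rademacher's theorem, and the Lebesgue density theorem in their standard forms \cite{Ev92}.

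\begin{lem} \label{l:junction}
  If $\HH^{n-2}(T) > 0$, then there are $p_1, p_2, p_3 \in S$ and a subspace $E$ of dimension $n-2$ that is disjoint from $K(p_i) - K(p_j)$ for all $i \neq j$.
\end{lem}

\begin{proof}
  For $U \subset S \times S \times S$, let $T(U)$ be the set of $z \in T$ for which some $(q_1, q_2, q_3) \in U$ satisfies $z + K(q_i) \subset L_i$ for all $i$. By Lemma \ref{l:cone}, every point of $T$ has such a triple. The limiting argument in that lemma also shows that $T(U)$ is closed when $U$ is closed. By compactness, there is a triple $(p_1, p_2, p_3)$ such that $\HH^{n-2}(T(U)) > 0$ for each of its neighborhoods $U$. Let $T_m = T(U_m)$, where $U_m$ is its closed $1/m$-neighborhood, and let
  \[
    W = \bigcup_{i \neq j} \big( K(p_i) - K(p_j) \big), \qquad
    Z_m = \{ t(z - z') \mid t > 0, \ z, z' \in T_m \}.
  \]

  We claim that each $v \in W$ has an open neighborhood that misses $Z_m$ for all large $m$. By \eqref{e:diff}, we have $\Vert v - r(p_i - p_j) \Vert < 2r$ for some $r$ and some $i \neq j$. This inequality survives small changes in $v$, $p_i$, and $p_j$. So if $m$ is large, $z, z' \in T_m$ have triples $q, q' \in U_m$, and $t(z - z')$ is close to $v$, then $z - z' \in K(q'_i) - K(q_j)$. This means that $z + K(q_j) \subset L_j$ meets $z' + K(q'_i) \subset L_i$, which is impossible. The claim follows. Since $0 \in Z_m$, it implies that $0 \notin W$.

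  Next, consider $v = c_1 p_1 + c_2 p_2 + c_3 p_3$, where the $c_i$ sum to zero and are not all zero. After permuting the indices and changing sign, $c_1 > 0 > c_2$ and $c_3 \leq 0$. Then
  \[
    \Vert v - c_1 (p_1 - p_2) \Vert = \Vert c_3 (p_3 - p_2) \Vert \leq 2 |c_3| < 2 c_1,
  \]
  so $v \in W$. Thus these vectors, together with $0$, form a plane $\Pi$ with $\Pi \setminus \{ 0 \} \subset W$. If $n = 2$, take $E = \{ 0 \}$. Otherwise, let $\pi$ be the orthogonal projection onto $\Pi^\perp$. By the claim and the compactness of $\Pi \cap S$, there is a $\delta > 0$ such that, for all large $m$,
  \[
    \Vert \pi(z - z') \Vert \geq \delta \Vert z - z' \Vert \qquad (z, z' \in T_m).
  \]
  Hence $T_m$ is the graph of a Lipschitz map from the closed set $\pi(T_m) \subset \Pi^\perp$ to $\Pi$. This set has positive measure in $\Pi^\perp$, because $\HH^{n-2}(T_m) > 0$. Extend the map to a Lipschitz map on $\Pi^\perp$, and choose a density point of $\pi(T_m)$ where it is differentiable. The graph of the derivative is a subspace $E_m$ of dimension $n-2$, and density gives $E_m \subset \overline{Z_m}$. A subsequence of the $E_m$ converges to a subspace $E$ of dimension $n-2$. By the claim, $E$ misses $W$.
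\end{proof}

\begin{lem} \label{l:unwind}
  If $\HH^{n-2}(T) = 0$, then there is a classifier with infinite pointwise coverage and three labels $M_-, M_0, M_+$ such that $\dist(x, M_0) \leq \dist(x, M_+)$ for all $x \in M_-$.
\end{lem}

\begin{proof}
  The projection of $T$ along any plane is null, so almost every translate of a given segment or triangle misses $T$. It follows that the open set $\Omega = \RR^n \setminus T$ is connected. It is also simply connected: any loop is homotopic to a polygonal loop, which bounds a cone made of finitely many triangles, and an arbitrarily small translate of this cone lies in $\Omega$.

  Let $d_i = \dist(\cdot, L_i)$. At every point at least one $d_i$ vanishes, and on $\Omega$ they do not all vanish. So $(d_1, d_2, d_3)/(d_1 + d_2 + d_3)$ is a continuous map from $\Omega$ to the boundary of a triangle, and it sends $L_i$ into the interior of the $i$th side. Identify this boundary with $\RR / 3\ZZ$, with the sides as unit intervals between integers, and lift the map to a continuous $\theta \colon \Omega \to \RR$. On the feature space, $\theta$ takes no integer values, and it takes values in at least three intervals $(m, m+1)$. Choose such an interval that lies between two others. Let $M_-$, $M_0$, and $M_+$ be the parts of the feature space where $\theta$ is below, inside, and above this interval. Every anchor is connected and so lies in one of these sets. The new classifier therefore has infinite pointwise coverage.

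  Let $x \in M_-$ and $y \in M_+$. Arbitrarily small translates of the segment $[x,y]$ lie in $\Omega$ and join $M_-$ to $M_+$. Each contains a point with $\theta = m + 1/2$, and this point belongs to $\overline{M_0}$ because the feature space is dense. Hence $\dist(x, M_0) \leq \Vert x - y \Vert$.
\end{proof}

\begin{lem} \label{l:square}
  If a classifier as in Lemma \ref{l:unwind} exists, then some linear map sends the closed unit ball onto the square $[-1,1]^2$.
\end{lem}

\begin{proof}
  For a label $L$, let $\Gamma(L)$ be the closure of its set of directions, and let $G(L)$ be the compact set $\bigcup_{p \in \Gamma(L)} F(p)$. We begin with a property of $d = \dist(\cdot, L)$:
  \begin{equation} \label{e:touch}
    \text{if } z \notin \overline{L} \text{ and } d - \psi \text{ has a local minimum at } z, \text{ then } -D\psi(z) \in G(L),
  \end{equation}
  for any $\psi$ that is differentiable at $z$. To see this, put $a = D\psi(z)$, so that $d(z+h) - d(z) \geq a(h) + o(\Vert h \Vert)$. Let $y$ be a point of $\overline{L}$ nearest to $z$, and choose $q \in S$ with $y + K(q) \subset L$. Since $d$ is $1$-Lipschitz and decreases at unit rate from $z$ toward $y$, we have $\Vert a \Vert = 1$. For $h \in K(q)$, we have $y + h \in L$ and hence $d(z+h) \leq d(z)$. So $a \leq 0$ on $K(q)$, and $-a \in F(q)$ by \eqref{e:dual}.

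  Let $d_0$ and $d_+$ be the distances to $M_0$ and $M_+$. Let $\varphi$ be the convolution of $d_0$ with a smooth probability density supported in $B(0,1)$, so that $|\varphi - d_0| \leq 1$. Applying \eqref{e:touch} with $\psi = d_0$ at its points of differentiability and averaging, we find that $-D\varphi(z) \in \conv G(M_0)$ whenever $B(z,1) \subset M_-$.

  Fix a cone $x + K(p) \subset M_-$, and put $c = d_+(x)$. For $t > 2$, let $y = x + tp$. Then $B(y,t) \subset M_-$, so $d_0(y) \geq t$, while $d_+(y) \leq t + c$. Thus $d_+ - \varphi$ is at most $c + 1$ at $y$. By hypothesis, it is at least $-1$ throughout $B(y,t)$. Let $| \cdot |$ be a euclidean norm with $\Vert \cdot \Vert \leq | \cdot |$, and minimize
  \[
    d_+(z) - \varphi(z) + 4(c+3) \frac{|z - y|^2}{t^2}
  \]
  over $|z - y| \leq t/2$. On the boundary this function is at least $c + 2$, so the minimum is attained at an interior point $z$, and $B(z,1) \subset M_-$. By \eqref{e:touch} for $M_+$, the functional $-D\varphi(z)$ is within $O(1/t)$ of $G(M_+)$. Letting $t \to \infty$, we conclude that the compact sets $G(M_+)$ and $\conv G(M_0)$ meet.

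  So for some $q \in \Gamma(M_+)$, a convex combination of members of $G(M_0)$ takes the value $1$ at $q$. None of them exceeds $1$ at $q$, so one of them, say $f$, has $f(q) = 1$. We also have $f(q') = 1$ for some $q' \in \Gamma(M_0)$. By Lemma \ref{l:distance} and continuity, $\Vert q - q' \Vert = 2$, so there is a $g \in F(q) \cap -F(q')$. The map $(f,g)$ sends the closed unit ball into $[-1,1]^2$, and it sends $\pm q, \pm q'$ to the four corners.
\end{proof}

We can now complete the proof of Theorem \ref{thm:main}(a).

\begin{thm} \label{thm:three}
  The following are equivalent for a norm on $\RR^n$:
  \begin{enumerate}[(i)]
    \item $\kappa \geq 3$;
    \item $\klin \geq 3$;
    \item some linear map sends the closed unit ball onto a hexagon or a parallelogram in $\RR^2$.
  \end{enumerate}
\end{thm}

\begin{proof}
  Clearly (ii) implies (i). Assume (i), and merge labels until three remain. If $\HH^{n-2}(T) = 0$, then Lemmas \ref{l:unwind} and \ref{l:square} give (iii). Otherwise, take $E$ and $p_1, p_2, p_3$ from Lemma \ref{l:junction}, and let $q_i$ be the image of $p_i$ in the plane $\RR^n / E$ with the quotient norm. Then $\Vert q_i \Vert \leq 1$. Since $E$ misses $B(p_i - p_j, 2)$, we have $\Vert q_i - q_j \Vert \geq 2$ for $i \neq j$, so the segment from $q_i$ to $-q_j$ lies on the unit circle. The polygonal path through $q_1, -q_2, q_3, -q_1$ therefore covers at least half of that circle, and its negative covers the rest. The unit disc is $\conv \{ \pm q_1, \pm q_2, \pm q_3 \}$, which gives (iii).

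  Assume (iii). By duality, some central plane section of the dual unit ball is a hexagon or a parallelogram. A unit vector that norms the midpoint of an edge of this section norms every non-negative combination of the two endpoints. If the section has four vertices $\pm f, \pm g$, take as weights the four functionals $\pm f \pm g$. If it has six, list them in order as $f_1, -f_3, f_2, -f_1, f_3, -f_2$. There are $\alpha_i > 0$ with $\sum \alpha_i f_i = 0$, so we can choose weights with
  \[
    w_1 - w_2 = \alpha_1 f_1, \qquad w_2 - w_3 = \alpha_2 f_2, \qquad w_3 - w_1 = \alpha_3 f_3.
  \]
  In both cases, for each $i$, one unit vector norms all of the $w_i - w_j$. If we set every $b_i = 0$, then this vector lies in $D_i$, so the labels are non-empty. Lemma \ref{l:linear} gives (ii).
\end{proof}

\section{Four or More Labels} \label{s:many}

Suppose that labels $i$ and $j$ of a refined linear classifier have directions $p_i$ and $p_j$. Then $p_i$ norms $w_i - w_j$ and $p_j$ norms its negative, so $w_i - w_j$ vanishes at $p_i + p_j$. In other words, the hyperplane between the two labels must be parallel to $p_i + p_j$. We start from a configuration satisfying all of these constraints and perturb it so that each is violated slightly. A non-linear classifier can repair the violations by bending its decision boundary. A linear classifier cannot, because among any four of its labels, five of the six hyperplanes determine the direction of the sixth.

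The relation between decision boundaries and equidistant points resembles the one in the paired calibrations of Lawlor and Morgan \cite{La94}, who use it to prove that certain partitions minimize surface energy. Our large configurations come from a theorem of Gerencs\'er and Harangi \cite{Ge19}: \emph{there are $2^{d-1} + 1$ points in $\RR^d$, any three of which form an acute triangle.} We also borrow their device of perturbing along one extra coordinate at widely separated scales.

There are four lemmas. They provide, in turn, the configuration, the classifier, the norm, and a description of the directions that this norm makes available. Throughout, $k \geq 4$, and $| \cdot |$ is a fixed euclidean norm on vectors and on functionals.

A \emph{strict system} consists of functionals $\bar w_1, \ldots, \bar w_k$ and vectors $\bar p_1, \ldots, \bar p_k$ such that, for all distinct $i, j, l$,
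\begin{equation} \label{e:strict}
  (\bar w_i - \bar w_j)(\bar p_i + \bar p_j) = 0, \qquad
  |(\bar w_i - \bar w_j)(\bar p_l)| < (\bar w_i - \bar w_j)(\bar p_i).
\end{equation}
It follows that $(\bar w_i - \bar w_l)(\bar p_i + \bar p_j) > 0$. Evaluating at $\bar p_i + \bar p_j$ then shows that the non-zero functionals $\bar w_i - \bar w_j$ and $\bar w_i - \bar w_l$ are linearly independent.

An \emph{$\eta$-perturbation} of the system consists of $w_i, p_i$ with $|w_i - \bar w_i| \leq \eta$ and $|p_i - \bar p_i| \leq \eta$ whose \emph{offsets}
\[
  \omega_{ij} = (w_j - w_i)(p_i + p_j) \qquad (i < j)
\]
are positive and satisfy
\begin{equation} \label{e:dominant}
  \omega_{ab}, \ \omega_{ac}, \ \omega_{bc}, \ \omega_{bd}, \ \omega_{cd} \ \leq \ \eta \, \omega_{ad} \qquad \text{whenever } a < b < c < d.
\end{equation}

\begin{lem} \label{l:system}
  If $n \geq 3$ and $4 \leq k \leq \max \{ n+1, \, 2^{n-3}+1 \}$, then there is a strict system of size $k$ in $\RR^n$ that has an $\eta$-perturbation for every $\eta > 0$.
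\end{lem}

\begin{proof}
  Suppose $k \leq n+1$, and identify $\RR^n$ with $\RR^{n+1}$ modulo the constant vectors. Let $\bar p_i = e_i$, and let $\bar w_i(x)$ be the $i$th coordinate of $x$ minus the mean of its coordinates. Then \eqref{e:strict} holds. For small $t > 0$, put $w_i = \bar w_i$ and $p_i = e_i + \sum_{i < j \leq k} t^{k - (j-i)} e_j$. The offsets are $\omega_{ij} = t^{k - (j-i)}$.

  Suppose $k \leq 2^{n-3} + 1$. By \cite{Ge19}, there are $x_1, \ldots, x_k \in \RR^{n-2}$ that form only acute triangles. Let $\bar p_i = (x_i, 1, 0)$ and $\bar w_i = (2x_i, -|x_i|^2, 0)$. Then
  \[
    (\bar w_i - \bar w_j)(\bar p_l) = |x_j - x_l|^2 - |x_i - x_l|^2
  \]
  for all $i, j, l$, and \eqref{e:strict} follows from acuteness. For small $t > 0$, change the last coordinate of $\bar p_i$ to $t^i$ and that of $\bar w_i$ to $t^{k+1-i}$. The offsets are
  \[
    \omega_{ij} = (t^{k+1-j} - t^{k+1-i})(t^i + t^j) = t^{k+1-(j-i)} \big( 1 - t^{2(j-i)} \big).
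  \]

  Among the pairs from $a < b < c < d$, the difference $j - i$ is largest only for $(a,d)$. So in both cases, \eqref{e:dominant} holds once $t$ is small enough.
\end{proof}

Fix such a system and an $\eta$-perturbation. From now on, the constants in $O(\cdot)$ depend only on the strict system, and $\eta$ is sufficiently small in terms of that system. Note that every offset is $O(\eta)$. For $i < j$ and $l \notin \{ i, j \}$, define
\[
  \varepsilon_{ijl} = \frac{\omega_{ij}}{(w_i - w_l)(p_i + p_j)}, \qquad
  h_{ijl} = (w_i - w_j) + \varepsilon_{ijl} (w_i - w_l).
\]
The denominators are positive and bounded away from zero, so $0 < \varepsilon_{ijl} \leq 1$ and $\varepsilon_{ijl} = O(\omega_{ij})$. The coefficient is chosen so that $h_{ijl}(p_i + p_j) = 0$. Together with the strict inequalities in \eqref{e:strict}, this gives
\begin{equation} \label{e:values}
  h_{ijl}(p_i) = -h_{ijl}(p_j) > |h_{ijl}(p_m)| \qquad (m \notin \{ i, j \}).
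\end{equation}

Our classifier is a one-versus-one rule. For $i < j$, say that $i$ \emph{beats} $j$ at $x$ if $\min_l h_{ijl}(x) > 0$, and that $j$ beats $i$ at $x$ if $\min_l h_{ijl}(x) < 0$. Let $L_i$ be the set of points at which $i$ beats every other index. Such rules can leave open regions without a winner, but this one does not.

\begin{lem} \label{l:winner}
  The sets $L_1, \ldots, L_k$ are the labels of a classifier whose refinement set lies in finitely many hyperplanes.
\end{lem}

\begin{proof}
  The sets are open and disjoint, and $p_i \in L_i$ by \eqref{e:values}. Let $x$ be a point at which no $h_{ijl}$ vanishes and the scores $s_i = w_i(x)$ are distinct. This excludes finitely many hyperplanes, and at $x$ every pair has a winner. Let $a$ have the highest score and $b$ the second highest, and let $c$ range over the other indices.

  If $c < a$, then $h_{cab}(x) < 0$. If $c > a$, then $h_{acl}(x) > 0$ for all $l$. So $a$ beats every $c$. If $a$ also beats $b$, then $x \in L_a$.

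  Suppose that $b$ beats $a$. Then $b < a$, since otherwise every $h_{abl}(x)$ would be positive. Hence $h_{bac}(x) > 0$, and so
  \[
    s_a - s_b < \varepsilon_{bac} (s_b - s_c) \leq s_b - s_c
  \]
  for every $c$. If $c < b$, then $h_{cba}(x) < 0$, so $b$ beats $c$. If $c > b$, then $h_{bcl}(x) > 0$ for all $l \neq a$, and the displayed inequality gives
  \[
    h_{bca}(x) = (s_b - s_c) - \varepsilon_{bca} (s_a - s_b) > 0.
  \]
  Again $b$ beats $c$. Thus $x \in L_b$.
\end{proof}

Next we build a norm whose dual ball has the flat faces that this classifier needs, and almost nothing more.

\begin{lem} \label{l:norm}
  There is a norm for which $p_1, \ldots, p_k$ are unit vectors, the classifier of Lemma \ref{l:winner} has infinite pointwise coverage, and the faces $F_i = F(p_i)$ have the following properties:
  \begin{enumerate}[(i)]
    \item $F_i \cap F_j = \emptyset$ for $i \neq j$;
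    \item for $i < j$, each member of $F_i \cap -F_j$ is a positive multiple of a functional of the form $w_i - w_j + O(\omega_{ij})$;
    \item every face $F(q)$ with more than one point is contained in some $F_i$ or $-F_i$.
  \end{enumerate}
\end{lem}

\begin{proof}
  For $i < j$, let $H_{ij}$ be the convex hull of the functionals $h_{ijl} / h_{ijl}(p_i)$, and let $H_{ji} = -H_{ij}$. By \eqref{e:values}, for any $i \neq j$, a member of $H_{ij}$ equals $1$ at $p_i$, equals $-1$ at $p_j$, and has absolute value less than $1$ at every other $p_m$. Let $Q_0$ be the convex hull of all the $H_{ij}$. If $f \in Q_0$ and $f(p_i) = 1$, then $f \in \conv \bigcup_{m \neq i} H_{im}$. For $j \neq i$, such an $f$ has $f(p_j) < 1$, and it has $f(p_j) = -1$ only if $f \in H_{ij}$.

  Let $\rho = \max_{f \in Q_0} |f|$, and let $d(f)$ be the euclidean distance from $f$ to $Q_0$. For $\delta > 0$, define
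  \[
    Q_\delta = \big\{ f \ \big| \ d(f)^2 + \delta |f|^2 \leq \delta \rho^2 \text{ and } |f(p_i)| \leq 1 \text{ for all } i \big\}.
  \]
  This set is compact, convex, and symmetric, and it contains both $Q_0$ and a neighborhood of $0$. So it is the dual unit ball of the norm $\Vert x \Vert = \max_{f \in Q_\delta} f(x)$, and $\Vert p_i \Vert = 1$.

  For this norm, $p_i$ norms $h_{ijl}$ when $j > i$, and it norms $-h_{jil}$ when $j < i$. By \eqref{e:dual}, these functionals are non-negative on $K(p_i)$, so $L_i + K(p_i) \subset L_i$. The classifier has infinite pointwise coverage by Lemma \ref{l:cone}.

  Every point of $Q_\delta$ is within $\rho \sqrt{\delta}$ of $Q_0$. By compactness and the first paragraph, we can choose $\delta$ so small that (i) holds and, for all $i < j$, every $f \in F_i \cap -F_j$ is within $\omega_{ij}$ of $H_{ij}$. Since $h_{ijl} = w_i - w_j + O(\omega_{ij})$, such an $f$ satisfies
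  \[
    f = \frac{w_i - w_j}{(w_i - w_j)(p_i)} + O(\omega_{ij}),
  \]
  which gives (ii).

  For (iii), let $f$ be a point in the relative interior of $F(q)$. The function $d(f)^2 + \delta |f|^2$ is strictly convex, so the first inequality defining $Q_\delta$ is strict at $f$. But $f$ is on the boundary of $Q_\delta$, so $f(p_i) = \pm 1$ for some $i$. Evaluation at $p_i$ thus attains an extreme value over $F(q)$ at a relative interior point, and so it is constant on $F(q)$.
\end{proof}

\begin{lem} \label{l:faces}
  For the norm of Lemma \ref{l:norm}, let $q_1, \ldots, q_m$ be unit vectors at pairwise distance $2$, where $m \geq 3$. Then there are distinct indices $i_1, \ldots, i_m$ and a single sign $\sigma$ such that $F(q_a) \subset \sigma F_{i_a}$ for all $a$.
\end{lem}

\begin{proof}
  By property (i), for signs $\sigma$ and $\tau$,
  \begin{equation} \label{e:pattern}
    \sigma F_i \cap \tau F_j \neq \emptyset \quad \text{implies} \quad
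    (i = j \text{ and } \sigma = \tau) \ \text{ or } \ (i \neq j \text{ and } \sigma = -\tau).
  \end{equation}
  Recall that $F(q_a)$ meets $-F(q_b)$ whenever $a \neq b$. Suppose that one of the faces is a single point, say $F(q_1) = \{ -f \}$, and choose $g \in F(q_2) \cap -F(q_3)$. Then $f, g \in F(q_2)$ and $f, -g \in F(q_3)$, and evaluation at $q_2$ and $q_3$ shows that $g \neq \pm f$. By property (iii), $F(q_2) \subset \sigma F_i$ and $F(q_3) \subset \tau F_j$ for some indices and signs. Then $\sigma F_i$ meets both $\tau F_j$ and $-\tau F_j$, contrary to \eqref{e:pattern}.

  So property (iii) applies to each face, and $F(q_a) \subset \sigma_a F_{i_a}$ for some $\sigma_a$ and $i_a$. For $a \neq b$, \eqref{e:pattern} shows that $i_a = i_b$ exactly when $\sigma_a \neq \sigma_b$. If both signs occurred, we could find distinct $a, b, c$ with $\sigma_a = \sigma_b \neq \sigma_c$. This would give both $i_a = i_c = i_b$ and $i_a \neq i_b$. Hence the signs agree and the indices are distinct.
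\end{proof}

Combined with Lemma \ref{l:system}, the following theorem proves Theorem \ref{thm:main}(b).

\begin{thm} \label{thm:gap}
  The norm of Lemma \ref{l:norm} has $\kappa = k$ and $\klin = 3$. Moreover, in any refined linear classifier, at most three labels contain a point of infinite coverage.
\end{thm}

\begin{proof}
  Lemma \ref{l:norm} gives $\kappa \geq k$, and Lemmas \ref{l:distance} and \ref{l:faces} give $\kappa \leq k$. Theorem \ref{thm:three} gives $\klin \geq 3$. It remains to prove the last assertion.

  Suppose that four labels of a refined linear classifier contain points of infinite coverage. Choose a direction for each. If two of these labels have weights $u, u'$ and directions $q, q'$, then $u - u'$ is a positive multiple of a member of $F(q) \cap -F(q')$, as in the proof of Lemma \ref{l:linear}. Apply Lemma \ref{l:faces} to the four directions, and multiply the weights by $\sigma$. We obtain indices $a < b < c < d$ and functionals $u_a, u_b, u_c, u_d$ such that each difference $u_i - u_j$ is a positive multiple of a member of $F_i \cap -F_j$. In particular,
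  \begin{equation} \label{e:vanish}
    (u_a - u_d)(p_a + p_d) = 0.
  \end{equation}
  Put $\omega = \omega_{ad}$. For each of the other five pairs $i < j$, property (ii) and \eqref{e:dominant} give
  \[
    u_i - u_j = t_{ij} \big( w_i - w_j + O(\eta \omega) \big), \qquad t_{ij} > 0.
  \]
  Rescale the $u_i$ so that $t_{bc} = 1$, and let $\tau = \max \{ 1, t_{ab}, t_{ac} \}$. The identity $(u_a - u_b) + (u_b - u_c) - (u_a - u_c) = 0$ becomes
  \[
    (t_{ab} - 1)(w_a - w_b) - (t_{ac} - 1)(w_a - w_c) = O(\eta \omega \tau).
  \]
  The functionals $w_a - w_b$ and $w_a - w_c$ are within $2\eta$ of a fixed linearly independent pair, so both coefficients are $O(\eta \omega \tau)$. For small $\eta$, this forces $\tau \leq 2$, and therefore $t_{ab} = 1 + O(\eta \omega)$. The same argument for $b, c, d$ gives $t_{bd} = 1 + O(\eta \omega)$. Hence
  \[
    u_a - u_d = (u_a - u_b) + (u_b - u_d) = w_a - w_d + O(\eta \omega).
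  \]
  Evaluating at $p_a + p_d$ and using \eqref{e:vanish}, we get $0 = -\omega + O(\eta \omega)$. Since $\omega > 0$, this is a contradiction when $\eta$ is small.
\end{proof}

\section{Conclusion} \label{s:conclusion}

Mullins's characterization of the most explainable classifier holds precisely for smooth norms. The weaker statement that some linear classifier attains infinite pointwise coverage whenever any classifier does is true for every norm with two or three labels, and three cannot be improved. With more labels, linear classifiers can stop at three while a piecewise linear rule reaches $2^{n-3} + 1$, against a universal limit of $2^n$.

Two questions remain. We have not determined the largest $\kappa$ compatible with $\klin = 3$ more closely than this factor of eight. Also, our classifiers are small perturbations of linear ones, and the separation is between finite and infinite coverage. It would be interesting to know how large a gap is possible when coverage is only required to exceed a given radius on most of a data distribution.

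\end{document}
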